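\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Aad}{\mathfrak{A}_{ad}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Attainability of optimal $L^2$-controls]
{Attainability of Optimal $L^2$-Controls in Coefficients for a Linear Elliptic Equation and the Energy of Fictitious Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an optimal control problem in coefficients for a linear elliptic Dirichlet problem in a bounded Lipschitz domain of $\R^N$, $N\ge2$. The controls form a compact subset of $L^2$ and have uniformly bounded and elliptic symmetric parts. Their skew-symmetric parts may be unbounded, so one control may have many states. Horsin and Kogut approximated this problem by problems in perforated domains with fictitious boundary controls, under a structural condition on the skew-symmetric parts. We show that this condition forces uniqueness of the state. We then obtain variational convergence without it, using periodic holes, truncated coefficients and a weaker penalty. Every admissible pair is attained, and the optimal states converge strongly along subsequences. We also bound from below the energy of the fictitious controls needed to attain a given weak solution. For $N\ge3$, if all bounded $L^2$-approximations of the matrix are allowed, the bound is sharp, and the solutions attainable without fictitious controls are exactly those satisfying local entropy inequalities.
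\end{abstract}

\maketitle

The subject of this paper is the optimal control problem (OCP)
\begin{equation}\label{ocp}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega A^{sym}\nabla y\cdot\nabla y\,dx\\[1ex]
\text{subject to}\quad -\dv(A\nabla y)=f\ \text{ in }\Omega,\quad y\in H^1_0(\Omega),\quad A\in\Aad,
\end{array}
\right.
\end{equation}
with $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. The symmetric part $A^{sym}$ of a control is bounded and elliptic, whereas the skew-symmetric part $A^{skew}$ is only square integrable.

For such matrices the state equation may have infinitely many weak solutions, and the energy balance contains an additional term $[y,y]_A$ of either sign. Limits of solutions with bounded matrices, called approximation solutions, satisfy $[y,y]_A\ge0$. Zhikov \cite{Zh} constructed a solution with $[y,y]_A<0$. Sufficient conditions for uniqueness are given in \cite{Zh,Su}. An optimal pair with $[y,y]_A\neq0$ is called non-variational.

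To reach non-variational pairs, Horsin and Kogut \cite{HK} proposed to remove from $\Omega$ the set where a majorant $A^*$ of the skew-symmetric parts exceeds $\e^{-1}$. On the boundary $\Gamma_\e$ of this set they place a fictitious Neumann control $v$, penalized by $\e^{-\sigma}\|v\|^2_{H^{-1/2}(\Gamma_\e)}$. Their main approximation theorem \cite[Theorem~6.5]{HK}, and its later version with Wilk \cite[Theorem~3.5]{HKW}, state that \eqref{ocp} is the variational limit of these problems if $A^*$ is of the so-called $\mathfrak F$-type. A similar scheme is used in \cite{DDKM}. In Section~\ref{s2} we show that the $\mathfrak F$-type condition implies uniqueness of the state and $[y,y]_A=0$. Thus these theorems cover no problem with a non-variational solution.

Our first aim is an approximation theorem that needs no structural condition. In Section~\ref{s3} we study the problems
\begin{equation}\label{reg}
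\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I_\e(A,v,y)=\|y-y_d\|^2_{L^2(\Omega_\e)}+\int_{\Omega_\e}A^{sym}\nabla y\cdot\nabla y\,dx+\kappa_\e\|v\|_*^2\\[1ex]
\text{subject to}\quad -\dv\big((T_\e A)\nabla y\big)=f\ \text{ in }\Omega_\e,\quad y=0\ \text{ on }\partial\Omega,\\[1ex]
\big((T_\e A)\nabla y-\ff\big)\cdot\nu=v\ \text{ on }\Gamma_\e,\quad A\in\Aad .
\end{array}
\right.
\end{equation}
Here $f=-\dv\ff$, the operator $T_\e$ truncates $A^{skew}$ at the level $\e^{-1}$, and the holes are periodically placed balls that depend only on $\Omega$ and $\e$. The control $v$ is constant on the boundary of each ball, $\|\cdot\|_*$ is the norm of $H^{-N-1}(\Omega)$, and $\kappa_\e\to\infty$ at a rate restricted by $\Aad$. Theorem~\ref{main} shows that \eqref{ocp} is the variational limit of \eqref{reg} for every $L^2$-compact set of controls and every $N\ge2$. It also gives strong $H^1_0$-convergence of optimal states along subsequences, where \cite{HK} has weak convergence.

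Our second aim is to find out how large the fictitious controls have to be. With each weak solution we associate a number $\D\in[0,\infty]$ that measures the failure of the chain rule and satisfies $\D\ge|[y,y]_A|$. In Section~\ref{s4} we prove that
\[
\D^2\le E\,\big(W+2[y,y]_A-E\big).
\]
Here $E$ is the limiting excess of the cost, and $W<\infty$ is the limit of the squared $H^{-1/2}$-norms of the fictitious controls, these norms being dual to the energy. So a non-variational pair cannot be attained together with its cost by controls of bounded energy, which explains the weaker norm in \eqref{reg}. For $N\ge3$ the inequality is sharp if all bounded approximations of $A$ are allowed. As a consequence, for $N\ge3$, Zhikov's approximation solutions are exactly the entropy solutions of Definition~\ref{defect}. We do not know whether these last two statements hold for $N=2$. Section~\ref{s5} contains an example.

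Several of our tools are borrowed. Penalizing a singular state equation is a method of J.-L.~Lions \cite{Li}, and the passage from Neumann data on small holes to a volume source is familiar from homogenization \cite{CD}. Our defect is modelled on renormalized solutions \cite{DL} and kinetic defect measures \cite{LPT}. The construction in Section~\ref{s4} draws on minimal connections and the removal of dipoles \cite{BCL,Be}, on thin conducting fibres \cite{CS}, and on the enhancement of diffusion by shear flows \cite{FP}.

\section{Notation and Preliminaries}\label{s1}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and equip $H^1_0(\Omega)$ with the norm $\|\nabla y\|_2$. Functions on $\Omega$ are extended by zero, and $\rho_\delta$ is a standard even mollifier. We fix $\ff\in L^2(\Omega;\R^N)$ with $f=-\dv\ff$.

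\medskip\noindent\textit{Matrices.}
Matrices carry the Frobenius norm, and $(a\otimes b)\xi=(b\cdot\xi)a$. Given $0<\alpha\le\beta$, let $\mathfrak M$ be the set of all $A\in L^2(\Omega;\R^{N\times N})$ with $\alpha\,\mathrm{Id}\le A^{sym}\le\beta\,\mathrm{Id}$ a.e., and let $\mathfrak M_b=\mathfrak M\cap L^\infty$. The matrix $T_\e A\in\mathfrak M_b$ is obtained by keeping $A^{sym}$ and projecting each entry of $A^{skew}$ onto $[-\e^{-1},\e^{-1}]$. The map $T_\e$ is $1$-Lipschitz in $L^2$, and $T_\e A\to A$ in $L^2$ as $\e\to0$.

\medskip\noindent\textit{Approximation of Sobolev functions.}
Let $\chi_\delta\in C_0^\infty(\Omega;[0,1])$ vanish within distance $2\delta$ of $\partial\Omega$, equal $1$ beyond distance $3\delta$, and satisfy $|\nabla\chi_\delta|\le C/\delta$. Let $y\in H^1_0(\Omega)$. By Hardy's inequality $\|y/\dist(\cdot,\partial\Omega)\|_2\le C\|\nabla y\|_2$, both $\chi_\delta y$ and $y^\delta:=(\chi_\delta y)*\rho_\delta\in C_0^\infty(\Omega)$ tend to $y$ in $H^1_0(\Omega)$, and
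\begin{equation}\label{moll}
\delta^{-1}\|y^\delta-y\|_2+\|\nabla y^\delta\|_2+\delta\|\nabla^2y^\delta\|_2+\delta^{N/2}\|\nabla y^\delta\|_\infty\le C\|\nabla y\|_2 .
\end{equation}
Every function in $H^1(\R^N)$ can be approximated in norm by $C^1$-functions that agree with it off sets of arbitrarily small measure \cite[\S6.6.3]{EG}. Multiplying by $\chi_\delta$, we obtain the following fact.

\begin{proposition}\label{lusin}
For $y\in H^1_0(\Omega)$ and $\tau>0$ there is $u\in C^1_c(\Omega)$ with $\|\nabla(u-y)\|_2\le\tau$ and $|\{u\ne y\}|\le\tau$.
\end{proposition}

\noindent\textit{Finite transport plans.}
We use the Kantorovich--Rubinstein duality in the following form.

\begin{proposition}\label{KR}
Let $Z$ be a nonempty closed subset of a finite-dimensional normed space, let $p_1,\dots,p_n\notin Z$ be distinct, and let $c_i\in\R$. Suppose that $\sum_i c_iF(p_i)\le c$ for all $1$-Lipschitz $F$ vanishing on $Z$. Then there are finitely many $\Phi_j>0$ and points $a_j\neq b_j$ of $\{p_i\}\cup Z$, not both in $Z$, such that
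\[
\sum_ic_i\delta_{p_i}=\sum_j\Phi_j(\delta_{a_j}-\delta_{b_j})\ \text{ outside }Z,\qquad \sum_j\Phi_j\|a_j-b_j\|\le c .
\]
\end{proposition}

\begin{proof}
Maximize $\sum c_iF_i$ subject to $F_i-F_l\le\|p_i-p_l\|$ and $\pm F_i\le\dist(p_i,Z)$. By McShane's extension theorem the maximum is at most $c$. The $\Phi_j$ are the positive components of a solution of the dual linear program.
\end{proof}

\noindent\textit{Perforated domains.}
A perforated domain is a connected Lipschitz open set $\Omega'=\Omega\setminus Q$, where $Q\subset\Omega$ is compact and possibly empty. Put $\Gamma=\partial\Omega'\setminus\partial\Omega$ and $V(\Omega')=\{\varphi\in H^1(\Omega'):\varphi=0\text{ on }\partial\Omega\}$. For $A\in\mathfrak M_b$ and $v\in H^{-1/2}(\Gamma)$, the Lax--Milgram lemma gives a unique $y\in V(\Omega')$ with
\begin{equation}\label{state}
\int_{\Omega'}(A\nabla y-\ff)\cdot\nabla\varphi\,dx=\langle v,\varphi\rangle\qquad\forall\,\varphi\in V(\Omega').
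\end{equation}
We call it the state of $(A,v)$. The \emph{energy norm} of $v$ with respect to $S=A^{sym}$ is
\[
\|v\|_S=\sup\Big\{\langle v,\varphi\rangle:\ \varphi\in V(\Omega'),\ \int_{\Omega'}S\nabla\varphi\cdot\nabla\varphi\,dx\le1\Big\}.
\]
The same formula with $\Omega'=\Omega$ defines an equivalent norm $\|\cdot\|_S$ on $H^{-1}(\Omega)$.

\section{Setting of the Problem and the Defect of a Weak Solution}\label{s2}

A function $y\in H^1_0(\Omega)$ is a \emph{weak solution} for $A\in\mathfrak M$ if
\begin{equation}\label{weak}
\int_\Omega(A\nabla y-\ff)\cdot\nabla\varphi\,dx=0\qquad\forall\,\varphi\in C_0^\infty(\Omega).
\end{equation}
Then the functional $\varphi\mapsto\int_\Omega A^{skew}\nabla y\cdot\nabla\varphi\,dx$ extends continuously from $C^1_c(\Omega)$ to $H^1_0(\Omega)$. The extension is
\[
[y,\psi]_A=\int_\Omega(\ff-A^{sym}\nabla y)\cdot\nabla\psi\,dx .
\]
Our only assumption on the controls is that
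\begin{equation}\label{hyp}
\Aad\subset\mathfrak M\ \text{ is nonempty and compact in }L^2(\Omega;\R^{N\times N}).
\end{equation}
The classes considered in \cite{HK,HKW} satisfy \eqref{hyp} for every $A^*\in L^2$; see \cite[Proposition~1]{HKW}. The set $\Xi$ of admissible pairs consists of all $(A,y)$ such that $A\in\Aad$ and $y$ is a weak solution for $A$.

\begin{definition}\label{approx}
A \emph{regular approximation} of $(A,y)\in\mathfrak M\times H^1_0(\Omega)$ is a sequence $(\Omega_k,A_k,v_k,y_k)$ with the following properties:
\begin{enumerate}
\item the $\Omega_k$ are perforated domains and $|\Omega\setminus\Omega_k|\to0$;
\item $A_k\in\mathfrak M_b$ and $A_k\to A$ in $L^2(\Omega)$;
\item $y_k\rightharpoonup y$ in $H^1_0(\Omega)$, and $y_k|_{\Omega_k}$ is the state of $(A_k,v_k)$.
\end{enumerate}
If there is such a sequence with $\Omega_k=\Omega$, and hence $v_k=0$, then $y$ is an \emph{approximation solution}.
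\end{definition}

For a regular approximation put $S_k=A_k^{sym}$ and
\[
E_k=\int_{\Omega_k}S_k\nabla(y_k-y)\cdot\nabla(y_k-y)\,dx .
\]
Since $y_k\to y$ and $1_{\Omega_k}S_k\nabla y\to A^{sym}\nabla y$ strongly in $L^2$, we have
\begin{equation}\label{excess}
\|y_k-y_d\|^2_{L^2(\Omega_k)}+\int_{\Omega_k}S_k\nabla y_k\cdot\nabla y_k\,dx=I(A,y)+E_k+o(1).
\end{equation}

Let $\mathcal F$ be the space of functions $F=F(x,t)\in C^1(\R^N\times\R)$ with bounded gradient such that $F(\cdot,0)\in C^1_c(\Omega)$. If $F\in\mathcal F$ and $y\in H^1_0(\Omega)$, then $F(\cdot,y)\in H^1_0(\Omega)$. The symbols $\nabla_xF$ and $F_t$ always denote partial derivatives.

\begin{definition}\label{defect}
The \emph{defect} of a weak solution $y$ for $A$ is the linear functional
\[
m(F)=[y,F(\cdot,y)]_A-\int_\Omega A^{skew}\nabla y\cdot\nabla_xF(x,y)\,dx,\qquad F\in\mathcal F.
\]
The \emph{total defect} is $\D(A,y)=\sup\{m(F):F\in\mathcal F,\ |F_t|\le1\}\in[0,\infty]$. We call $y$ an \emph{entropy solution} if $m(F)\ge0$ for all $F\in\mathcal F$ with $F_t\ge0$.
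\end{definition}

Note that $m(F)=0$ if $F_t\equiv0$, and that $m(F)=[y,y]_A$ for $F=t$. Hence $|[y,y]_A|\le\D(A,y)$. The substitution $F\mapsto t-F$ exchanges the conditions $|F_t|\le1$ and $0\le F_t\le2$. Therefore
\begin{equation}\label{ent}
y\text{ is an entropy solution}\iff\D(A,y)=[y,y]_A .
\end{equation}

We now recall the $\mathfrak F$-type condition \cite[Definition~6.1]{HK}, \cite[Definition~3.1]{HKW}. Let $A^*\in L^2$ be skew-symmetric, and let $Q^*_\e$ be the closure of $\{\max_{i,j}|a^*_{ij}|\ge\e^{-1}\}$. The condition requires, along a sequence $\e\to0$, that
\begin{enumerate}
\item[(i)] $\Omega\setminus Q^*_\e$ is a perforated domain whose holes stay away from $\partial\Omega$;
\item[(ii)] $\mathcal H^{N-1}(\partial Q^*_\e)=o(\e)$;
\item[(iii)] whenever $|a^{skew}_{ij}|\le|a^*_{ij}|$ for all $i,j$, and $y\in H^1_0(\Omega)$ satisfies $\dv(A^{skew}\nabla y)\in H^{-1}(\Omega)$, there is a constant $c$ independent of $\e$ such that for all smooth $\varphi$
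\[
\Big|\int_{Q^*_\e}A^{skew}\nabla y\cdot\nabla\varphi\,dx\Big|\le c\,\big(|Q^*_\e|/\e\big)^{1/2}\|\nabla\varphi\|_{L^2(Q^*_\e)} .
\]
\end{enumerate}

\begin{proposition}\label{Ftype}
Let $A^*$ be of the $\mathfrak F$-type, and let $A\in\mathfrak M$ satisfy $|a^{skew}_{ij}|\le|a^*_{ij}|$ for all $i,j$. Then for every $f\in H^{-1}(\Omega)$ the weak solution $y$ is unique, and $\D(A,y)=[y,y]_A=0$.
\end{proposition}

\begin{proof}
By (ii) and the isoperimetric inequality, $|Q^*_\e|=o(\e)$. Since $A$ is bounded off $Q^*_\e$, condition (iii) extends by density to
\[
\Big|[y,\psi]_A-\int_{\Omega\setminus Q^*_\e}A^{skew}\nabla y\cdot\nabla\psi\,dx\Big|\le o(1)\|\nabla\psi\|_2\qquad\forall\,\psi\in H^1_0(\Omega).
\]
For $\psi=F(\cdot,y)$ the integrand equals $A^{skew}\nabla y\cdot\nabla_xF(x,y)\in L^1(\Omega)$. Letting $\e\to0$ gives $m(F)=0$. The same argument applies to the difference $h$ of two weak solutions, which is a weak solution for $f=0$. Hence $\alpha\|\nabla h\|_2^2\le-[h,h]_A=0$.
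\end{proof}

\section{On Approximation of Arbitrary Admissible Pairs of OCP \eqref{ocp}}\label{s3}

For small $\e>0$ put
\[
r=\e^5,\qquad \ell=\e^{5-7/N}.
\]
Consider the open cubes $Y_i$ of side $\ell$, centred at points $x_i\in\ell\mathbb Z^N$, that lie in $\Omega$. Let $Q_\e$ and $Q'_\e$ be the unions of the closed balls with centres $x_i$ and radii $r$ and $2r$ respectively. Put $\Omega_\e=\Omega\setminus Q_\e$, $\Gamma_\e=\partial Q_\e$ and $V_\e=V(\Omega_\e)$. Then
\begin{equation}\label{sizes}
|Q'_\e|\le C\e^7,\qquad\mathcal H^{N-1}(\Gamma_\e)\le C\e^2,\qquad\ell^Nr^{2-N}=\e^3,\qquad\ell\le\e .
\end{equation}

Rescale a fixed extension operator from an annulus to the ball that preserves constants. This gives extensions $P_\e:V_\e\to H^1_0(\Omega)$ with $\|\nabla P_\e\varphi\|_{L^2(Q_\e)}\le C\|\nabla\varphi\|_{L^2(Q'_\e\setminus Q_\e)}$. Consequently, for $\varphi\in V_\e$ and $u\in H^1_0(\Omega)$,
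\begin{equation}\label{ext}
\|\nabla(P_\e\varphi-u)\|_2\le C\big(\|\nabla(\varphi-u)\|_{L^2(\Omega_\e)}+\|\nabla u\|_{L^2(Q'_\e)}\big).
\end{equation}

Let $U_\e$ be the finite-dimensional space of functions on $\Gamma_\e$ that are constant on each sphere. For $g\in L^2(\Omega)$, let $\Pi_\e g\in U_\e$ be the function whose integral over the $i$-th sphere is $\int_{Y_i}g\,dx$.

\begin{lemma}\label{holes}
There is a constant $C=C(\Omega,\alpha)$ with the following properties.

\textup{(a)} For $g\in L^2(\Omega)$ and $\varphi\in H^1_0(\Omega)$,
\[
\Big|\langle\Pi_\e g,\varphi\rangle-\int_\Omega g\varphi\,dx\Big|\le C\e\|g\|_2\|\nabla\varphi\|_2 .
\]

\textup{(b)} Let $A\in\mathfrak M_b$, $u\in H^1_0(\Omega)$, $g\in L^2(\Omega)$ and $R=-\dv(A\nabla u)-f-g$. Then the state $y_\e\in V_\e$ of $(A,\Pi_\e g)$ satisfies
\[
\|\nabla(P_\e y_\e-u)\|_2\le C\big(\e\|g\|_2+\|R\|_{H^{-1}}+\|A\nabla u-\ff\|_{L^2(Q_\e)}+\|\nabla u\|_{L^2(Q'_\e)}\big).
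\]
\end{lemma}

\begin{proof}
(a) Let $\varphi_i(s)$ be the mean of $\varphi$ over the sphere $|x-x_i|=s$. Integration along rays and the Cauchy--Schwarz inequality give
\[
|\varphi_i(r)-\varphi_i(\ell/2)|^2\le C\int_r^{\ell}s^{1-N}ds\;\|\nabla\varphi\|^2_{L^2(Y_i)}\le Cr^{2-N}\log(\ell/r)\,\|\nabla\varphi\|^2_{L^2(Y_i)}.
\]
By the Poincar\'e and trace inequalities, $\|\varphi-\varphi_i(\ell/2)\|_{L^2(Y_i)}\le C\ell\|\nabla\varphi\|_{L^2(Y_i)}$. In view of \eqref{sizes}, we get $\|\varphi-\varphi_i(r)\|_{L^2(Y_i)}\le C\e\|\nabla\varphi\|_{L^2(Y_i)}$. Up to a null set, $\Omega\setminus\bigcup Y_i$ lies within distance $\sqrt N\ell$ of $\partial\Omega$. By Hardy's inequality, the $L^2$-norm of $\varphi$ over this set is at most $C\ell\|\nabla\varphi\|_2$. Since $\langle\Pi_\e g,\varphi\rangle=\sum_i\varphi_i(r)\int_{Y_i}g\,dx$, assertion (a) follows.

(b) Let $\varphi=P_\e(y_\e-u|_{\Omega_\e})$. By \eqref{state} and the definition of $R$,
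\[
\int_{\Omega_\e}A\nabla\varphi\cdot\nabla\varphi\,dx=\langle\Pi_\e g,\varphi\rangle-\int_\Omega g\varphi\,dx-\langle R,\varphi\rangle+\int_{Q_\e}(A\nabla u-\ff)\cdot\nabla\varphi\,dx .
\]
The left-hand side is at least $\alpha\|\nabla\varphi\|^2_{L^2(\Omega_\e)}$. It remains to apply (a) and \eqref{ext}.
\end{proof}

We regard $v\in U_\e$ as a measure on $\Omega$. For a distribution $v$ on $\Omega$ we put
\[
\|v\|_*=\sup\{\langle v,\varphi\rangle:\ \varphi\in C_0^\infty(\Omega),\ \|\varphi\|_{H^{N+1}(\Omega)}\le1\}.
\]
The test functions in this supremum satisfy $\|\nabla\varphi\|_\infty+\|\varphi\|_{H^2}\le C$. Problem \eqref{reg} consists in minimizing $I_\e$ over
\[
\Xi_\e=\{(A,v,y)\in\Aad\times U_\e\times V_\e:\ y\text{ is the state of }(T_\e A,v)\}.
\]
The admissible weights $\kappa_\e$ are described by the quantities
\[
\omega(t)=t+\sup_{A\in\Aad}\ \inf_{M\in W^{1,\infty}(\Omega;\R^{N\times N})}\big(\|A-M\|_2+t\|M\|_{W^{1,\infty}}\big),\qquad
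\eta_\e=\omega\big(\omega(\e)^{1/N}\big).
\]
The function $\omega$ is nondecreasing. By \eqref{hyp} and the density of $W^{1,\infty}$ in $L^2$, it tends to $0$ as $t\to0$. Hence $\eta_\e\to0$.

We can now state the main result. Assertions (i) and (ii) say that \eqref{ocp} is the variational limit of \eqref{reg} in the sense of \cite[Definition~1.2]{HKW}.

\begin{theorem}\label{main}
Let $N\ge2$, $f\in H^{-1}(\Omega)$, $y_d\in L^2(\Omega)$, and assume \eqref{hyp}. Let $\kappa_\e>0$ satisfy $\kappa_\e\to\infty$ and $\kappa_\e\eta_\e^2\to0$; for instance, $\kappa_\e=\eta_\e^{-1}$.
\begin{enumerate}
\item[(i)] Suppose that, along a sequence $\e\to0$, we have $(A_\e,v_\e,y_\e)\in\Xi_\e$, $A_\e\to A$ in $L^2$, $\|v_\e\|_*\to0$ and $P_\e y_\e\rightharpoonup y$ in $H^1_0(\Omega)$. Then $(A,y)\in\Xi$ and $I(A,y)\le\liminf I_\e(A_\e,v_\e,y_\e)$.
\item[(ii)] For every $(A,y)\in\Xi$ there are $(A,v_\e,y_\e)\in\Xi_\e$ such that $P_\e y_\e\to y$ strongly in $H^1_0(\Omega)$, $\|v_\e\|_*=O(\eta_\e)$ and $I_\e(A,v_\e,y_\e)\to I(A,y)$.
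\item[(iii)] Problems \eqref{ocp} and \eqref{reg} have solutions, and $\min_{\Xi_\e}I_\e\to\min_\Xi I$. Every sequence of minimizers $(A^0_\e,v^0_\e,y^0_\e)$ with $\e\to0$ has a subsequence such that
\begin{gather*}
A^0_\e\to A^0\ \text{ in }L^2,\qquad P_\e y^0_\e\to y^0\ \text{ strongly in }H^1_0(\Omega),\\
\kappa_\e\|v^0_\e\|_*^2\to0,\qquad\langle v^0_\e,y^0_\e\rangle\to-[y^0,y^0]_{A^0},
\end{gather*}
where $(A^0,y^0)$ is an optimal pair for \eqref{ocp}.
\end{enumerate}
In particular, every optimal pair of \eqref{ocp} is a strong limit of asymptotically optimal triples of \eqref{reg}.
\end{theorem}

\begin{proof}
Step~1. We prove (i). The limit $A$ belongs to $\Aad$, and $T_\e A_\e\to A$ in $L^2$. So for $\varphi\in C_0^\infty(\Omega)$ we have $1_{\Omega_\e}(T_\e A_\e)^t\nabla\varphi\to A^t\nabla\varphi$ in $L^2$, while $\langle v_\e,\varphi\rangle\to0$. Thus \eqref{state} turns into \eqref{weak} in the limit. The inequality follows from \eqref{excess}.

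Step~2. We construct the sequence in (ii). Constants may now depend on $y$ and $\ff$, but not on $\e$. For each $t>0$ choose $M_t$ with
\[
\|A-M_t\|_2+t\|M_t\|_{W^{1,\infty}}\le\omega(t).
\]
Let $\e$ be so small that $\omega(\e)\le1$, and put $\delta=\omega(\e)^{1/N}$. Then $\e\le\delta^N\le\delta\le\eta_\e$. The entries of $M_\e^{skew}$ are bounded by $\e^{-1}$. Hence $|A-T_\e A|\le|A-M_\e|$, and so $\|T_\e A-M_\e\|_2\le2\delta^N$. Set
\[
u=y^\delta,\qquad g=-\dv(M_\e\nabla u-\ff*\rho_\delta),\qquad v_\e=\Pi_\e g,
\]
and let $y_\e$ be the state of $(T_\e A,v_\e)$. We apply Lemma~\ref{holes}(b) to the matrix $T_\e A$, with
\[
R=-\dv\big((T_\e A-M_\e)\nabla u+\ff*\rho_\delta-\ff\big).
\]
By \eqref{moll} and \eqref{sizes},
\begin{gather*}
\e\|g\|_2\le C\e\big(\|M_\e\|_{W^{1,\infty}}+1\big)\delta^{-1}\le C\delta^{N-1}\le C\delta,\\
\|R\|_{H^{-1}}\le C\delta^{N/2}+\|\ff*\rho_\delta-\ff\|_2,\\
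\|(T_\e A)\nabla u\|_{L^2(Q_\e)}+\|\nabla u\|_{L^2(Q'_\e)}\le C\e^{-1}\delta^{-N/2}\e^{7/2}\le C\e^2 .
\end{gather*}
Also $\|\ff\|_{L^2(Q_\e)}\to0$, and $u\to y$ in $H^1_0(\Omega)$. Hence $P_\e y_\e\to y$ strongly in $H^1_0(\Omega)$.

Step~3. We estimate the penalty. Let $\varphi\in C_0^\infty(\Omega)$ and $\|\varphi\|_{H^{N+1}}\le1$. Using \eqref{weak} and integrating by parts, we obtain
\begin{align*}
\int_\Omega g\varphi\,dx={}&\int_\Omega(M_\e-A)\nabla u\cdot\nabla\varphi\,dx+\int_\Omega\ff\cdot(\nabla\varphi-\rho_\delta*\nabla\varphi)\,dx\\
&+\int_\Omega(A-M_\delta)\nabla(u-y)\cdot\nabla\varphi\,dx-\int_\Omega(u-y)\dv(M_\delta^t\nabla\varphi)\,dx .
\end{align*}
By \eqref{moll}, the four terms are bounded by $C\delta^N$, $C\delta$, $C\omega(\delta)$ and $C\delta\|M_\delta\|_{W^{1,\infty}}\le C\omega(\delta)$ respectively. Lemma~\ref{holes}(a) now gives $\|v_\e\|_*\le\|g\|_*+C\e\|g\|_2\le C\eta_\e$. Thus $\kappa_\e\|v_\e\|_*^2\to0$, and (ii) follows from \eqref{excess}.

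Step~4. We prove (iii). Fix $\e$ and take a minimizing sequence $(A_n,v_n,y_n)$ in $\Xi_\e$. Since $\|\cdot\|_*$ is a norm on $U_\e$, we may assume that $A_n\to A$ in $L^2$, $v_n\to v$ in $U_\e$, and $y_n\rightharpoonup y$ in $V_\e$. The matrices $T_\e A_n$ are uniformly bounded and converge in measure. Hence \eqref{state} passes to the limit and $I_\e$ is lower semicontinuous, so a minimizer exists.

A state with $v=0$ satisfies $\|\nabla y\|_{L^2(\Omega_\e)}\le\alpha^{-1}\|\ff\|_2$. Therefore the minimal values are bounded uniformly in $\e$. It follows that $\|v^0_\e\|_*\to0$ and, along a subsequence, $A^0_\e\to A^0$ and $P_\e y^0_\e\rightharpoonup y^0$. By (i), $(A^0,y^0)\in\Xi$. By \eqref{excess} and (ii),
\[
I(A^0,y^0)+\limsup\big(E_\e+\kappa_\e\|v^0_\e\|_*^2\big)=\limsup\,\min_{\Xi_\e}I_\e\le\inf_\Xi I .
\]
So $(A^0,y^0)$ is optimal, and both $E_\e$ and the penalty tend to $0$. Since the sequence of values of $\e$ was arbitrary, the minimal values converge. Strong convergence of $P_\e y^0_\e$ follows from \eqref{ext}. Finally,
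\[
\langle v^0_\e,y^0_\e\rangle=\int_{\Omega_\e}\big((A^0_\e)^{sym}\nabla y^0_\e-\ff\big)\cdot\nabla y^0_\e\,dx\to-[y^0,y^0]_{A^0}.\qedhere
\]
\end{proof}

\begin{remark}
The weak penalty also works with the holes $Q^*_\e$ of \cite{HK}, and then conditions (ii) and (iii) of the $\mathfrak F$-type are not needed. Suppose that the sets $\Omega\setminus Q^*_\e$ are perforated domains with uniformly bounded extension operators, that $|Q^*_\e|\to0$, and that $v$ ranges over $H^{-1/2}(\partial Q^*_\e)$. Step~1 is unchanged. If $(A,y)\in\Xi$, the restriction of $y$ is itself a state, with $v_\e$ defined by \eqref{state}. By \eqref{weak}, $\langle v_\e,\varphi\rangle=-\int_{Q^*_\e}(A\nabla y-\ff)\cdot\nabla\varphi\,dx$ for $\varphi\in C^\infty_0(\Omega)$, whence $\|v_\e\|_*\le C\|A\|_{L^2(Q^*_\e)}$. So variational convergence holds whenever $\kappa_\e\to\infty$ and $\kappa_\e\int_{Q^*_\e}(1+|A^*|^2)\,dx\to0$.
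\end{remark}

\section{On the Energy of Fictitious Controls}\label{s4}

In this section $y$ is a weak solution for $A\in\mathfrak M$, and we write
\[
S=A^{sym},\qquad K=A^{skew},\qquad d=[y,y]_A,\qquad\D=\D(A,y).
\]
We consider all regular approximations of $(A,y)$. Their matrices need not be truncations of admissible controls.

Two lemmas prepare the construction of extremal approximations. The first one replaces $A$ by a bounded matrix, at the price of an additional flux that is small in $L^1$.

\begin{lemma}\label{flux}
Let $N\ge3$ and $\D<\infty$. There are $u_k\in C^1_c(\Omega)$, bounded skew-symmetric matrices $B_k$, and $J_k\in L^\infty(\Omega;\R^N)$ such that
\begin{gather*}
u_k\to y\ \text{ in }H^1_0(\Omega),\qquad B_k\to K\ \text{ in }L^2,\qquad J_k\to0\ \text{ in }L^1,\\
-\dv\big((S+B_k)\nabla u_k+J_k\big)\to f\ \text{ in }H^{-1}(\Omega),\qquad\limsup_{k\to\infty}\|J_k\cdot\nabla u_k\|_1\le\D .
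\end{gather*}
\end{lemma}

\begin{proof}
We fix $\tau\in(0,1)$ and construct one triple $(u,B,J)$ in four steps.

Step~1. Put $G=\ff-S\nabla y$. By Definition~\ref{defect},
\[
m(F)=\int_\Omega\big((G-K\nabla y)\cdot\nabla_xF(x,y)+(G\cdot\nabla y)F_t(x,y)\big)\,dx .
\]
Let $u_0\in C^1_c(\Omega)$, and let $B$ be bounded and skew-symmetric. Since $B\nabla u_0\cdot\nabla u_0=0$, the same expression with $(u_0,B)$ in place of $(y,K)$ equals
\[
m_0(F)=\int_\Omega(G-B\nabla u_0)\cdot\nabla\big(F(x,u_0(x))\big)\,dx .
\]
We have $\nabla u_0=\nabla y$ a.e.\ on $\{u_0=y\}$. Hence $|m_0(F)-m(F)|$ is at most $\|\nabla_xF\|_\infty+\|F_t\|_\infty$ times
\[
\|B-K\|_2\|\nabla y\|_2+2\int_{\{u_0\ne y\}}(|G|+|K|+|B|)(1+|\nabla y|+|\nabla u_0|)\,dx .
\]
This quantity tends to $0$ when $B\to K$ in $L^2$ and $u_0\to y$ as in Proposition~\ref{lusin}, because the integrand converges in $L^1(\Omega)$. We choose such $u_0$ and $B$, and then approximate $G-B\nabla u_0$ in $L^2$ by a field $X\in C_0^\infty(\Omega;\R^N)$. With $g=-\dv X$, we can thus arrange that
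\begin{gather}
\|\nabla(u_0-y)\|_2+\|B-K\|_2+\|X-G+B\nabla u_0\|_2\le\tau,\label{close}\\
\int_\Omega g\,F(x,u_0)\,dx\le\tau\|\nabla_xF\|_\infty+(\D+\tau)\|F_t\|_\infty\qquad\forall\,F\in\mathcal F.\label{almost}
\end{gather}

Step~2. Cover the support of $g$ by finitely many small non-overlapping cubes $Y_i\subset\Omega$ with centres $x_i$; they are unrelated to the cubes of Section~\ref{s3}. Put $c_i=\int_{Y_i}g\,dx$ and
\[
J_0(x)=\sum_i(x-x_i)\int_1^\infty(g1_{Y_i})\big(x_i+s(x-x_i)\big)s^{N-1}\,ds .
\]
Integration along the segments issuing from $x_i$ shows that
\begin{equation}\label{disc}
\int_\Omega g\varphi\,dx=\sum_ic_i\varphi(x_i)+\int_\Omega J_0\cdot\nabla\varphi\,dx\qquad\forall\,\varphi\in C^1(\R^N),
\end{equation}
and that $\|J_0\|_1\le\|g\|_1\max_i\operatorname{diam}Y_i$. The field $J_0$ is bounded away from the centres. We take the cubes so small that $\|J_0\|_1(1+\|\nabla u_0\|_\infty)\le\tau$. Then \eqref{almost} and \eqref{disc} give
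\[
\sum_ic_iF(x_i,u_0(x_i))\le2\tau\|\nabla_xF\|_\infty+(\D+2\tau)\|F_t\|_\infty\qquad\forall\,F\in\mathcal F.
\]

Equip $\R^N\times\R$ with the norm $\tau^{-1/2}|x|+|t|$, and let $Z=(\R^N\setminus\Omega)\times\{0\}$. A $1$-Lipschitz function $F$ vanishing on $Z$ is a uniform limit of $1$-Lipschitz elements of $\mathcal F$: it suffices to mollify $(|F|-s)^+\operatorname{sgn}F$ with $s>0$ small. So the last sum is at most $\D+4\sqrt\tau$ for every such $F$.

We apply Proposition~\ref{KR} to the points $(x_i,u_0(x_i))$. These points and the set $Z$ lie on the graph of $u_0$, so we may project the result to $\R^N$. We obtain $\Phi_j>0$ and pairs $a_j\ne b_j$ in $\R^N$. In each pair one point is a centre, and the other is a centre or lies outside $\Omega$. Since $\partial\Omega$ is Lipschitz, the points outside $\Omega$ can be moved slightly so as to lie outside $\overline\Omega$. Then
\begin{gather}
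\sum_ic_i\delta_{x_i}=\sum_j\Phi_j(\delta_{a_j}-\delta_{b_j})\quad\text{in a neighbourhood of }\overline\Omega,\label{plan}\\
\sum_j\Phi_j\big(\tau^{-1/2}|a_j-b_j|+|u_0(a_j)-u_0(b_j)|\big)\le\D+5\sqrt\tau.\label{cost}
\end{gather}

Step~3. This is the only step that uses $N\ge3$. Join $b_j$ to $a_j$ by a polygonal line of length at most $C(\Omega)|a_j-b_j|$ with at least one intermediate vertex. If both ends lie in $\Omega$, we take the line inside $\Omega$, which is possible since a bounded Lipschitz domain is quasiconvex. Put the intermediate vertices in general position and round off the corners. As $N\ge3$, we obtain smooth embedded arcs $\gamma_j$ whose relative interiors avoid the centres and all the other arcs.

Next choose $\phi_j\in C^1(\gamma_j)$ as follows. On very short end pieces of $\gamma_j$ let $\phi_j=u_0$, and interpolate between them with almost minimal variation. If one end lies outside $\overline\Omega$, follow the arc from its other end, let $\phi_j$ reach $0$ before the arc first leaves $\Omega$, and keep $\phi_j=0$ from there on. By \eqref{cost}, we can ensure that
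\begin{equation}\label{var}
\sum_j\Phi_j\int_{\gamma_j}|\phi_j'|\,d\mathcal H^1\le\D+6\sqrt\tau .
\end{equation}
The function $\phi_j-u_0$ is supported in a compact subset of $\gamma_j\cap\Omega$ that does not contain the ends. Using tubular neighbourhoods, we find $\theta\in C^1_c(\Omega\setminus\{x_i\})$ such that $u_0+\theta=\phi_j$ on each $\gamma_j$.

The compact set $\bigcup\gamma_j$ has finite $\mathcal H^{N-2}$-measure, and therefore zero capacity \cite[\S4.7.2]{EG}. So there are smooth functions $\zeta$, equal to $1$ on this set, with arbitrarily small norm in $H^1(\Omega)$. Since $J_0$ is bounded on the support of $\theta$, we can choose $\zeta$ so that
\begin{equation}\label{cap}
(1+\|B\|_\infty)\|\nabla(\zeta\theta)\|_2+\int_\Omega|J_0|\,|\nabla(\zeta\theta)|\,dx\le\tau .
\end{equation}
We set $u=u_0+\zeta\theta\in C^1_c(\Omega)$. Then $u=\phi_j$ on $\gamma_j$.

Step~4. Let $\mathbf t_j$ be the unit tangent of $\gamma_j$, directed from $b_j$ to $a_j$. Consider the vector measure
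\[
\mathbf J=J_0\,dx+\sum_j\Phi_j\mathbf t_j\,\mathcal H^1|_{\gamma_j}.
\]
By \eqref{disc} and \eqref{plan}, $-\dv\mathbf J=g$ near $\overline\Omega$. By \eqref{cost}, the mass of $\mathbf J$ is at most $C(\D+1)\sqrt\tau$. By \eqref{var}, \eqref{cap} and the choice of the cubes, the scalar measure $\nabla u\cdot\mathbf J$ has mass at most $\D+8\sqrt\tau$.

Let $J=\mathbf J*\rho_\delta$. Since $\nabla u$ and $g$ are uniformly continuous, for small $\delta$ we have
\[
\|J\|_1\le C(\D+1)\sqrt\tau,\qquad\|J\cdot\nabla u\|_1\le\D+9\sqrt\tau,\qquad\|\dv(J-X)\|_{H^{-1}}\le\tau .
\]
Finally,
\[
(S+B)\nabla u+J-\ff=S\nabla(u-y)+B\nabla(u-u_0)+(X-G+B\nabla u_0)+(J-X).
\]
By \eqref{close} and \eqref{cap}, the first three terms on the right are $O(\tau)$ in $L^2$. Letting $\tau\to0$ completes the proof.
\end{proof}

The second lemma produces the additional flux by an oscillating skew-symmetric matrix. This matrix is small in $L^2$ when the flux is small in $L^1$.

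\begin{lemma}\label{laminate}
Let $B$ be bounded and skew-symmetric, let $p,J\in L^\infty(\Omega;\R^N)$, and let $\vartheta,\tau>0$. Put $\mu=J\cdot p$ and $e=\vartheta|\mu|+|J|$. Then there are $w\in H^1_0(\Omega)$ and a bounded skew-symmetric matrix $M$ such that
\[
\|w\|_\infty\le\tau,\qquad\|M\|_2^2\le2\beta\|J\|_1+\tau,\qquad\Big|\int_\Omega(S\nabla w\cdot\nabla w-e)\,dx\Big|\le\tau,
\]
and the field $\Theta=(S+B+M)\nabla w+Mp-J$ satisfies
\[
\|\dv\Theta\|_S^2\le\int_\Omega\big(e-2\mu+\vartheta^{-1}|\mu|\big)\,dx+\tau .
\]
\end{lemma}

\begin{proof}
Suppose first that $S,B,p,J$ are constant on each of finitely many disjoint open cubes in $\Omega$, and that $J=0$ elsewhere. All the fields constructed below are taken to be zero where $J=0$. On a cube $Y$ with $J\ne0$, choose $z\perp J$ with $Sz\cdot z=e$, and put
\[
M_0=\frac{J\otimes z-z\otimes J}{|z|^2},\qquad H=\Big(1-\frac\mu e\Big)Sz,\qquad\xi=(S+B)z+M_0p-H .
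\]
Then $M_0z=J$, so $M_0p\cdot z=-\mu$ and $\xi\cdot z=0$. Moreover,
\begin{equation}\label{point}
|M_0|^2=\frac{2|J|^2}{|z|^2}\le2\beta|J|,\qquad S^{-1}H\cdot H=e-2\mu+\frac{\mu^2}e\le e-2\mu+\frac{|\mu|}\vartheta .
\end{equation}

Let $\Lambda(s)=\dist(s,\mathbb Z)$ and $\sigma_n(x)=\Lambda'(nz\cdot x)\in\{-1,1\}$. On $Y$ define
\[
w_n=\min\{n^{-1}\Lambda(nz\cdot x),\dist(x,\partial Y)\},\qquad M_n=\sigma_nM_0 .
\]
Then $w_n\to0$ uniformly, $|\nabla w_n|\le\max\{1,|z|\}$, and $\nabla w_n-\sigma_nz\to0$ in $L^2(Y)$. Since $\sigma_n^2=1$, the corresponding field $\Theta_n$ equals $\sigma_n(H+\xi)+o(1)$ in $L^2(Y)$.

Because $\xi\cdot z=0$, for $\zeta\in C_0^\infty(Y)$ we have $\dv(\zeta\sigma_n\xi)=\sigma_n\xi\cdot\nabla\zeta$. This tends to $0$ weakly in $L^2$, and hence strongly in $H^{-1}$. Approximating $1_Y$ by $\zeta$ in $L^2$, we see that $\dv(1_Y\sigma_n\xi)\to0$ in $H^{-1}(\Omega)$. Therefore
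\[
\limsup_{n\to\infty}\|\dv\Theta_n\|_S^2\le\int_\Omega S^{-1}H\cdot H\,dx .
\]
In view of \eqref{point}, all the assertions hold for large $n$.

In the general case, replace $S,B,p,J$ by their averages on those cubes of a fine grid that lie in $\Omega$, and replace $J$ by $0$ elsewhere. Carry out the construction with the new data. The fields $\nabla w_n$, $M_n$ and $H$ are bounded in terms of $\alpha,\beta,\vartheta,\|p\|_\infty,\|J\|_\infty$ only. As the grid is refined, the new data converge to the original ones boundedly and in $L^2$. So returning to the original data changes $\Theta_n$ in $L^2$, and changes each of the integrals above, by an amount that tends to $0$ uniformly in $n$. It remains to choose first the grid and then $n$.
\end{proof}

\begin{theorem}\label{sharp}
Let $y$ be a weak solution for $A\in\mathfrak M$.
\begin{enumerate}
\item[(a)] Let $N\ge2$. If a regular approximation of $(A,y)$ satisfies $E_k\to E$ and $\|v_k\|^2_{S_k}\to W<\infty$, then
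\begin{equation}\label{trade}
\D^2\le E\,(W+2d-E).
\end{equation}
\item[(b)] Let $N\ge3$ and $\D<\infty$. For every $\vartheta>0$ there is a regular approximation with
\[
E=\vartheta\D,\qquad W=(\vartheta+\vartheta^{-1})\D-2d,
\]
so that \eqref{trade} is an equality. It can be chosen with $A_k^{sym}=S$, with the domains $\Omega_k=\Omega_{\e_k}$ of Section~\ref{s3}, and with $v_k\in U_{\e_k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1. We prove (a). By the Riesz theorem there is $p_k\in V(\Omega_k)$ such that the field $h_k=1_{\Omega_k}\nabla p_k$ satisfies
\[
\langle v_k,\varphi\rangle=\int_{\Omega_k}S_kh_k\cdot\nabla\varphi\,dx\quad\forall\,\varphi\in V(\Omega_k),\qquad\int_{\Omega_k}S_kh_k\cdot h_k\,dx=\|v_k\|_{S_k}^2 .
\]
Passing to a subsequence, we assume that $h_k\rightharpoonup h$ in $L^2$, and that $y_k\to y$, $S_k\to S$ and $1_{\Omega_k}\to1$ a.e. Comparing the limit of \eqref{state} with \eqref{weak}, we find $\dv(Sh)=0$.

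Let $F\in\mathcal F$, $\psi=F(\cdot,y)$ and $w_k=y_k-y$. The gradient of $F(\cdot,y_k)$ is $Z_k+F_t(x,y_k)\nabla w_k$, where
\[
Z_k=\nabla_xF(x,y_k)+F_t(x,y_k)\nabla y\to\nabla\psi\quad\text{strongly in }L^2 .
\]
Testing \eqref{state} with $F(\cdot,y_k)$ gives
\begin{align*}
\int_{\Omega_k}&F_t(x,y_k)\,S_k(\nabla w_k-h_k)\cdot\nabla w_k\,dx
=\int_{\Omega_k}(\ff-S_k\nabla y_k+S_kh_k)\cdot Z_k\,dx\\
&+\int_{\Omega_k}F_t(x,y_k)(\ff-S_k\nabla y)\cdot\nabla w_k\,dx-\int_{\Omega_k}A_k^{skew}\nabla y_k\cdot\nabla_xF(x,y_k)\,dx .
\end{align*}
Each integral on the right pairs a weakly convergent sequence in $L^2$ with a strongly convergent one. Their limits are $[y,\psi]_A$, $0$ and $\int_\Omega K\nabla y\cdot\nabla_xF(x,y)\,dx$. Thus
\begin{equation}\label{rep}
m(F)=\lim_{k\to\infty}\int_{\Omega_k}F_t(x,y_k)\,S_k(\nabla w_k-h_k)\cdot\nabla w_k\,dx .
\end{equation}
Taking $F=t$, we get $\int_{\Omega_k}S_kh_k\cdot\nabla w_k\,dx\to E-d$. Therefore
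\[
\int_{\Omega_k}S_k(\nabla w_k-h_k)\cdot(\nabla w_k-h_k)\,dx\to W+2d-E .
\]
Now \eqref{trade} follows from \eqref{rep} by the Cauchy--Schwarz inequality.

Step~2. To prove (b), we first construct an approximation with a distributed force. Take $u_k,B_k,J_k$ from Lemma~\ref{flux}, and put $\mu_k=J_k\cdot\nabla u_k$. We may assume that $\|\mu_k\|_1\to\D_0\le\D$. Testing the $H^{-1}$-convergence in that lemma with $u_k$, we obtain
\[
\int_\Omega\mu_k\,dx\to\langle f,y\rangle-\int_\Omega S\nabla y\cdot\nabla y\,dx=d .
\]
Let $w_k,M_k,\Theta_k$ be given by Lemma~\ref{laminate} for $B_k$, $p=\nabla u_k$, $J_k$ and $\tau=1/k$. Put $A_k=S+B_k+M_k$ and $z_k=u_k+w_k$. Then $A_k\to A$ in $L^2$, $z_k\rightharpoonup y$ in $H^1_0(\Omega)$, and
\[
A_k\nabla z_k=(S+B_k)\nabla u_k+J_k+\Theta_k .
\]
Hence, with $R_k=-\dv(A_k\nabla z_k)-f$,
\begin{equation}\label{dist}
\begin{gathered}
\int_\Omega S\nabla(z_k-y)\cdot\nabla(z_k-y)\,dx\to\vartheta\D_0,\\
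\limsup_{k\to\infty}\|R_k\|_S^2\le(\vartheta+\vartheta^{-1})\D_0-2d .
\end{gathered}
\end{equation}

Step~3. We move the force to the holes. Choose $g_k\in L^2(\Omega)$ with $\|g_k-R_k\|_{H^{-1}}\le1/k$, and let $q_k\in H^1_0(\Omega)$ solve $-\dv(S\nabla q_k)=g_k$. For $\varphi\in V_\e$, Lemma~\ref{holes}(a) applied to $P_\e\varphi$ gives
\[
\Big|\langle\Pi_\e g_k,\varphi\rangle-\int_{\Omega_\e}S\nabla q_k\cdot\nabla\varphi\,dx\Big|\le C\big(\e\|g_k\|_2+\|\nabla q_k\|_{L^2(Q_\e)}\big)\|\nabla\varphi\|_{L^2(\Omega_\e)} .
\]
So $\limsup_{\e\to0}\|\Pi_\e g_k\|_S\le\|g_k\|_S$ for each $k$. Let $v_k=\Pi_{\e_k}g_k$, and let $y_k$ be the state of $(A_k,v_k)$, extended by $P_{\e_k}$. By the last estimate and Lemma~\ref{holes}(b), we can choose $\e_k\to0$ so that
\[
\|v_k\|_S\le\|g_k\|_S+1/k,\qquad\|\nabla(y_k-z_k)\|_2\le C/k .
\]
Along a subsequence, this is a regular approximation with $E=\vartheta\D_0$ and $W\le(\vartheta+\vartheta^{-1})\D_0-2d$. By (a),
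\[
\D^2\le\vartheta\D_0(W+2d-\vartheta\D_0)\le\D_0^2\le\D^2 .
\]
Hence $\D_0=\D$, and $W$ has the stated value if $\D>0$. If $\D=0$, then $d=0$ and $W=0$. This proves (b).
\end{proof}

\begin{remark}
Let $N\ge2$ and $[y,y]_A\ne0$. If the left-hand side of \eqref{excess} tends to $I(A,y)$, then $E=0$, and \eqref{trade} forces $\|v_k\|_{S_k}\to\infty$. So Theorem~\ref{main}(ii) fails at every such pair if $\|v\|_*$ is replaced by the energy norm. The same is true of any $H^{-1/2}(\Gamma_\e)$-norms whose dual norms make the trace operators $V_\e\to H^{1/2}(\Gamma_\e)$ uniformly bounded.
\end{remark}

\begin{corollary}\label{cor}
Let $N\ge3$, and let $y$ be a weak solution for $A\in\mathfrak M$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, with the minima taken over all regular approximations of $(A,y)$,
\begin{gather*}
\min\ \liminf_{k\to\infty}\|v_k\|^2_{S_k}=2(\D-d),\\
\min\ \liminf_{k\to\infty}\big(E_k+\lambda\|v_k\|^2_{S_k}\big)=2\sqrt{\lambda(1+\lambda)}\,\D-2\lambda d .
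\end{gather*}
\item[(ii)] The function $y$ is an approximation solution if and only if it is an entropy solution.
\item[(iii)] It is an approximation solution with $y_k\to y$ strongly in $H^1_0(\Omega)$ if and only if $\D=0$.
\end{enumerate}
In \textup{(ii)} and \textup{(iii)} one can keep $A_k^{sym}=A^{sym}$. The lower bounds in \textup{(i)} and the necessity in \textup{(ii)}, \textup{(iii)} hold also for $N=2$.
\end{corollary}

\begin{proof}
(i) Regular approximations exist by Theorem~\ref{main}(ii) with $\Aad=\{A\}$. For the lower bounds we may pass to a subsequence along which $E$ and $W$ exist and are finite. If $E=0$, then $\D=d=0$ by \eqref{trade}. If $E>0$, then $W\ge E+\D^2/E-2d$, and both bounds follow from the arithmetic--geometric mean inequality. For $\D=\infty$ nothing more is needed. For $\D<\infty$ the bounds are attained in Theorem~\ref{sharp}(b), with $\vartheta=1$ and $\vartheta=\sqrt{\lambda/(1+\lambda)}$ respectively.

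(ii), (iii) For an approximation solution $W=0$, so $\D=d$, and \eqref{ent} applies. Strong convergence gives $E=0$, so $\D=0$. Conversely, let $\D=d$. Then \eqref{dist} with $\vartheta=1$ shows that $R_k\to0$ in $H^{-1}(\Omega)$. The solutions $y_k\in H^1_0(\Omega)$ of $-\dv(A_k\nabla y_k)=f$ satisfy $\|\nabla(y_k-z_k)\|_2\le\alpha^{-1}\|R_k\|_{H^{-1}}$. Hence $y_k\rightharpoonup y$. If $\D=0$, the convergence is strong by \eqref{dist}.
\end{proof}

\section{Example of a Problem with Only Non-Variational Solutions}\label{s5}

Let $\Omega$ be the unit ball of $\R^3$ and $\alpha=\beta=1$. We use the matrix of \cite[Section~5]{HK}, which realizes Zhikov's construction \cite{Zh}:
\[
A^*(x)=\frac{x\otimes e_2-e_2\otimes x}{2|x|^2}\in L^2(\Omega),\qquad A=\mathrm{Id}+A^* .
\]
Let $\chi$ be smooth on $[0,\infty)$, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put
\[
y(x)=\chi(|x|)\,\phi(x_2/|x|),\qquad\phi(s)=5s^3-3s .
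\]
Then $y\in H^1_0(\Omega)\cap L^\infty(\Omega)$. Away from the origin,
\[
q:=\dv(A^*\nabla y)=x_2|x|^{-4}\,x\cdot\nabla y,
\]
and this function belongs to $C_0^\infty(\Omega\setminus\{0\})$. On a small sphere $|x|=\rho$, the radial component of $A^*\nabla y$ is $(1-s^2)\phi'(s)/(2\rho^2)$, where $s=x_2/|x|$.

For $F\in\mathcal F$ put $\Psi(t)=\int_0^tF(0,t')\,dt'$. Integrating by parts over $\{|x|>\rho\}$ and letting $\rho\to0$, we obtain
\begin{align*}
\int_\Omega A^*\nabla y\cdot\nabla_xF(x,y)\,dx+\int_\Omega qF(x,y)\,dx
&=-\pi\int_{-1}^1F(0,\phi(s))\phi'(s)(1-s^2)\,ds\\
&=-2\pi\int_{-1}^1s\,\Psi(\phi(s))\,ds .
\end{align*}
Since $\int_{-1}^1s\phi\,ds=0$, the right-hand side vanishes when $F$ does not depend on $t$. So $y$ is a weak solution for $f=-\Delta y-q$, with $[y,\psi]_A=-\int_\Omega q\psi\,dx$, and
\[
m(F)=2\pi\int_{-1}^1s\,\Psi(\phi(s))\,ds .
\]
Now $\int_{-1}^1s\phi^2\,ds=0$, whereas $\int_{-1}^1s\phi^3\,ds=192/385$. It follows that $[y,y]_A=0<\D(A,y)$. By Corollary~\ref{cor}, this bounded weak solution is not an approximation solution, although it satisfies the usual energy equality.

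The matrices $T_\e A$ produce, along a subsequence, an approximation solution $\widehat y$ for the same $f$. Hence $h=y-\widehat y$ is a nonzero weak solution of the homogeneous problem. Consider \eqref{ocp} with
\[
f=0,\qquad y_d=h,\qquad\Aad=\{\mathrm{Id}+sA^*:\ 0\le s\le1\}.
\]
For small $t>0$,
\[
I(A,th)=(1-t)^2\|h\|_2^2+t^2\|\nabla h\|_2^2<\|h\|_2^2 .
\]
So every optimal pair has $y^0\ne0$ and $[y^0,y^0]_{A^0}=-\|\nabla y^0\|_2^2<0$. All optimal pairs are therefore non-variational, and $A^*$ is not of the $\mathfrak F$-type, by Proposition~\ref{Ftype}.

Theorem~\ref{main} does apply to this problem. The matrix $(1-\chi(|x|/\rho))A^*$ lies within $C\rho^{1/2}$ of $A^*$ in $L^2$, and its $W^{1,\infty}$-norm is at most $C\rho^{-2}$. Taking $\rho=t^{2/5}$, we get $\omega(t)\le Ct^{1/5}$ for $t\le1$, and so $\eta_\e\le C\e^{1/75}$. Hence the minimizers of \eqref{reg} with $\kappa_\e=\e^{-\sigma}$, $0<\sigma<2/75$, converge strongly, along subsequences, to non-variational optimal pairs.

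\end{document}
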